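# Extensions of the Berliocchi–Lasry Theorem to Analytic Families of Marginal Constraints: An Exact Criterion and Extremum Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\pi_s)$ be a family of maps on a connected open subset of $\mathbb R^n$, jointly real-analytic, with $s$ in an arbitrary relatively compact parameter set. We consider Young measures with a compact control set and an absolutely continuous base measure, and prescribe the marginals under every $\pi_s$ of finitely many integrably bounded Carathéodory integrands. It is proved that the extreme points of all such constraint sets are ordinary controls if and only if, at almost every point, there are finitely many directions such that each $d\pi_s$ annihilates one of them. The same condition is equivalent to a Lyapunov theorem and to an extremum principle with reverse convex constraints. When it fails, the marginals determine every measure on certain compact sets of positive volume. For $C^\infty$ maps the condition is not sufficient, even for two maps. The last section gives existence without convexity for finitely many uncoupled linear transport equations with analytic velocities and a common control.

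## 1. Introduction

Berliocchi and Lasry [6] showed that finitely many affine constraints on a compact convex set create only extreme points which are finite mixtures of the old ones. Balder [3] made this the basis of an existence theory for optimal control without convexity, in which Lyapunov's theorem removes the mixture. Balder and Dinh [4] treated constraints $\phi(x)+g(L(x))\le0$, with $\phi$ concave, $g$ merely lower semicontinuous (l.s.c.), and $L$ affine with values in $\mathbb R^q$. Their number of extreme points grows with $q$. The method therefore stops when $L$ takes values in a function space, as the terminal state of a distributed system does. For general $L$ of this kind Lyapunov's theorem is false.

This paper decides when the conclusion survives for marginal constraints given by an analytic family of maps. Such constraints prescribe integrals over almost every fibre of each map. Positive results are known for one map [12], for coordinate projections [18, 9], and for finitely many linear maps. The last case, the closest to ours, is due to Gutmann, Kemperman, Reeds and Shepp [14] and to Bressan [8]; see also [15]. For linear maps one can use finite configurations generated by commuting translations. This device is not available for curved fibres.

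Theorem 2 gives a necessary and sufficient pointwise condition for a relatively compact analytic family, finite or infinite. In particular, it covers any finite family of analytic maps of rank less than $n$. Sufficiency comes from a theorem on conditional expectations (Theorem 3), whose main step is a regularity lemma for spectra. Necessity comes from differentiation in the parameter. Theorem 4 shows that $C^\infty$ cannot replace analyticity. In Sec. 3 we add reverse convex constraints and prove that the resulting extremum principle is equivalent to the same condition. An application to optimal control is given in Sec. 4.

Several ideas are borrowed. The reduction to a bounded null function on each set of positive measure is that of Kingman and Robertson [16]. The sums $\sum p_i\,g_i\circ\pi_i$ were studied in the uniform norm by Vitushkin and Henkin [20], and sublevel sets of three-term sums in the plane by Christ [10]. The induction in Lemma 3 is modelled on cluster decompositions in $N$-body spectral theory. The arbitrary function in Lemma 4 is used as in the strong regularity lemma [2].

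A point of a set, convex or not, is called *extreme* if it does not lie strictly between two distinct points of the set. The classical result to be extended reads as follows.

**Theorem 1.** [6, II.2, Proposition 2] *Let $\mathcal K$ be a compact convex subset of a locally convex Hausdorff space and let $\Phi_1,\dots,\Phi_N:\mathcal K\to(-\infty,\infty]$ be affine. Every extreme point of $\{\Phi_1\le0,\dots,\Phi_N\le0\}$ is a convex combination of at most $N+1$ extreme points of $\mathcal K$.*

## 2. Extensions of the Berliocchi–Lasry Theorem to Marginal Constraints

Let $\Omega\subset\mathbb R^n$ be open and connected, let $\Lambda$ be an open subset of a Euclidean space, and let $\pi:\Lambda\times\Omega\to\mathbb R^\ell$ be real-analytic. Write $\pi_s=\pi(s,\cdot)$. Let $S$ be any nonempty subset of a compact subset of $\Lambda$. Since $\Lambda$ may be disconnected, every finite family of analytic maps is included.

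The *data* consist of a nonzero finite measure $\mu\ll dx$ on $\Omega$, a compact metric space $U$, and an *integrand* $h:\Omega\times U\to\mathbb R^r$. By an integrand we mean a function which is measurable in $x$, continuous in $v\in U$, and bounded in norm by a $\mu$-integrable function of $x$.

Let $\mathcal R$ be the set of Young measures, that is, of probability kernels $\delta$ from $\Omega$ to $U$ modulo $\mu$-null sets. It is a convex, weak star compact subset of the dual of $L^1(\mu;C(U))$ [19]. Its extreme points are the Dirac kernels of measurable maps $u:\Omega\to U$, which we call *ordinary controls*. Set
$$h(x,\delta):=\int_U h(x,v)\,\delta(x)(dv),\qquad L\delta:=\Big((\pi_s)_\#\big(h(\cdot,\delta)\mu\big)\Big)_{s\in S},$$
where $\#$ denotes the image of a measure. The level sets of $L$ are convex and compact.

**Theorem 2.** *For $\pi$ and $S$ as above, the following are equivalent.*

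(a) *For almost every $x\in\Omega$ there is a finite set of nonzero vectors such that each $d\pi_s(x)$, $s\in S$, annihilates at least one of them.*

(b) *For all data, every extreme point of a level set of $L$ is an ordinary control.*

(c) *For all data and all $\delta\in\mathcal R$, there is an ordinary control $u$ with $Lu=L\delta$.*

(d) *Every Borel set $E\subset\Omega$ of finite volume has a Borel subset $A$ with $(\pi_s)_\#(1_A\,dx)=\frac12(\pi_s)_\#(1_E\,dx)$ for all $s\in S$.*

*If these conditions fail, almost every point of $\Omega$ is the centre of a closed ball $B$ with the following property. For each $\varepsilon>0$ there is a compact $E\subset B$ with $|B\setminus E|<\varepsilon$ such that every finite signed measure on $E$ is determined by its images under the $\pi_s$, $s\in S$.*

*Remark 1.* For orthogonal projections onto an arbitrary family of subspaces, (a) says that their union lies in finitely many hyperplanes. For $n\ge2$ and central projections $(x-s)/|x-s|$, with sources in a compact set outside $\overline\Omega$, it says that $S$ is finite.

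The criterion differs from the usual uniqueness question for projections (see [5]). Take $\pi_s(x)=x_1\cos s+x_2\sin s+x_3$, $s\in[0,2\pi]$. For every test function $\varphi$, all marginals of $(\partial_1^2+\partial_2^2-\partial_3^2)\varphi$ vanish. Nevertheless (a) fails, so the last assertion of Theorem 2 applies.

Theorem 2 is proved in Sec. 2.3.

### 2.1. A Theorem on Conditional Expectations

In this subsection $(X,\mu)$ is a standard Borel probability space, and relations between sets or functions hold almost everywhere. The letters $I,J,K$ denote nonempty subsets of $\{1,\dots,m\}$, and we write $i$ for $\{i\}$. We list these sets as $I_1,I_2,\dots$ in order of nondecreasing cardinality.

Suppose we are given Borel maps $\tau_I$ from $X$ to standard Borel spaces, such that $\tau_J$ is a Borel function of $\tau_I$ whenever $I\subset J$. A Borel function of $\tau_I$ is called *$I$-measurable*. Let $P_I$ be the conditional expectation given $\tau_I$, with kernel $P_I(x,dx')$. We assume:

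(A1) For each $i$, the measure $P_i(x,\cdot)$ is atomless for almost every $x$.

(A2) For all $I,J$ there is $N\ge1$ such that $(P_IP_J)^N(x,\cdot)\ll P_{I\cup J}(x,\cdot)$ for almost every $x$.

It is essential to allow $N>1$. For two families of curves in $\mathbb R^3$, the measure $P_1P_2(x,\cdot)$ is carried by a surface.

**Theorem 3.** *Assume* (A1) *and* (A2)*. Let $p_1,\dots,p_m\in L^1(\mu;\mathbb R^r)$ and $\mu(E)>0$. Then there is a nonzero $w\in L^\infty(\mu)$, vanishing off $E$, with $P_i(p_iw)=0$ for $i=1,\dots,m$.*

The proof needs four lemmas. By (A2), the kernel of the self-adjoint operator $(P_IP_JP_I)^N=(P_IP_J)^NP_I$ has a symmetric density $k_{IJ}(x,x')$ with respect to $P_{I\cup J}(x,dx')$. Consider the uniform condition
$$\omega(M):=\max_{I,J}\ \operatorname*{ess\,sup}_x\int\big(k_{IJ}(x,x')-M\big)^+P_{I\cup J}(x,dx')\longrightarrow0\quad(M\to\infty).\tag{1}$$

**Lemma 1.** *Every set of positive measure contains a set $E'$ of positive measure such that* (A1)*,* (A2) *and* (1) *hold for $(E',\mu(\cdot\mid E'))$.*

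*Proof.* By Egorov's theorem, the integrals in (1) tend to zero uniformly on a subset $E_0$ of positive measure. Fix $0<c<2^{-m}\mu(E_0)$ and a sequence $(J_\nu)$ containing every index set infinitely often. Put
$$A_\nu=\{0<P_{J_\nu}1_{E_{\nu-1}}<c\},\qquad E_\nu=E_{\nu-1}\setminus A_\nu,\qquad E'=\bigcap_\nu E_\nu .$$
The sets $A_\nu$ belonging to one index set are disjoint, and $\mu(E_{\nu-1}\cap A_\nu)\le c\mu(A_\nu)$. Hence $\mu(E')>0$. Since $P_{J_\nu}1_{E_\nu}\ge c$ on $E_\nu$, we have $P_I1_{E'}\ge c$ on $E'$ for every $I$. The kernels of the restricted space therefore satisfy
$$1_{E'}(x')P_I(x,dx')\le P'_I(x,dx')\le c^{-1}P_I(x,dx').$$
This gives (A1), (A2) and $k'_{IJ}\le c^{-3N}k_{IJ}$, and (1) follows. ■

We assume (1) in Lemmas 2–4. Unmarked norms are $L^2$ norms. For a bounded operator $H\ge0$, the spectral theorem and Jensen's inequality give
$$\langle Hf,f\rangle^N\le\langle H^Nf,f\rangle\,\|f\|^{2N-2}.\tag{2}$$

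Call a set $Z$ *$\eta$-closed* if every $P_I1_Z$ takes its values in $[0,\eta]\cup\{1\}$. An increasing union of $\eta$-closed sets is $\eta$-closed. The union of two such sets is $2\eta$-closed.

**Lemma 2.** *For each $\eta\in(0,1)$ there are a constant $C_\eta$ and an inclusion-preserving operation $Z\mapsto\operatorname{cl}_\eta Z$ such that $\operatorname{cl}_\eta Z$ is $\eta$-closed, contains $Z$, and has measure at most $C_\eta\mu(Z)$.*

*Proof.* Let $A$ be $I$-measurable with $P_{I\cup J}1_A\le\rho$, and let $B$ be $J$-measurable. Then $(P_IP_JP_I)^N1_A\le M\rho+\omega(M)$, and (2) yields
$$\mu(A\cap B)\le\|P_J1_A\|\,\|1_B\|\le\big(M\rho+\omega(M)\big)^{1/(2N)}\sqrt{\mu(A)\mu(B)}.\tag{3}$$
With a suitable $M$, the constant in (3) tends to zero with $\rho$.

Write $P_a=P_{I_a}$. We choose $\eta_c\in(0,\eta]$ successively, and put $\kappa_0=1$, $\kappa_c=2^{-m-1}\eta_c\kappa_{c-1}$. We take $\eta_c$ so small that, for all incomparable $I_a,I_b$ with union $I_c$, inequality (3) with $\rho=\eta_c/\eta_a$ holds with constant $\kappa_{c-1}^2$. This is possible because $a,b<c$.

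Define increasing sequences of sets by
$$Z^0=Z,\qquad W_a^\nu=\{P_a1_{Z^\nu}>\eta_a\},\qquad Z^{\nu+1}=Z\cup\bigcup_aW_a^\nu .$$
The set $\operatorname{cl}_\eta Z:=\bigcup_\nu Z^\nu$ is $\eta$-closed and increases with $Z$. To estimate its measure, introduce the $I_a$-measurable sets
$$V_a^\nu=W_a^\nu\setminus\bigcup_{I_c\supsetneq I_a}W_c^\nu,\qquad R_a=\bigcup_\nu V_a^\nu,$$
and put $r_a=\mu(R_a)$. Then $Z^{\nu+1}=Z\cup\bigcup_aV_a^\nu$, so $\operatorname{cl}_\eta Z=Z\cup\bigcup_aR_a$.

If $I_c\supsetneq I_a$, then off $W_c^\nu$ we have $P_c1_{W_a^\nu}\le\eta_a^{-1}P_c1_{Z^\nu}\le\eta_c/\eta_a$. On a given fibre of $\tau_{I_c}$, the set $R_a$ lies in the increasing union of those $W_a^\nu$ for which the fibre is outside $W_c^\nu$. Thus
$$P_c1_{R_a}\le\eta_c/\eta_a.\tag{4}$$

Next, $R_a$ is the union of the $I_a$-measurable sets $V_a^\nu\setminus W_a^{\nu-1}$, where $W_a^{-1}=\emptyset$. Such a set misses $W_b^{\nu-1}$ whenever $I_b\supset I_a$. Its intersection with $Z^\nu$ is therefore contained in $Z\cup\bigcup_{I_b\not\supset I_a}R_b$. Since $P_a1_{Z^\nu}>\eta_a$ on it, we obtain
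$$\eta_ar_a\le\mu(Z)+\sum_{I_b\not\supset I_a}\mu(R_a\cap R_b).\tag{5}$$

Choose $a$ maximizing $\kappa_ar_a$. If $I_b\subsetneq I_a$, then $r_b\le\kappa_ar_a/\kappa_{a-1}=2^{-m-1}\eta_ar_a$. If $I_a$ and $I_b$ are incomparable, (3) and (4) give
$$\mu(R_a\cap R_b)\le\kappa_a\kappa_b\sqrt{r_ar_b}\le\kappa_ar_a\le2^{-m-1}\eta_ar_a.$$
So (5) implies $\eta_ar_a\le2\mu(Z)$. Hence $r_b\le2\mu(Z)/\kappa_b$ for every $b$. ■

Now suppose that $p=(p_1,\dots,p_m)$ satisfies $|p|\le1$. Let $\mathcal H_I$ be the Hilbert space of all $g=(g_1,\dots,g_m)$ such that $g_i\in L^2(\mu;\mathbb R^r)$ is $i$-measurable and $g_i=0$ for $i\notin I$. We obtain $g_J$ from $g$ by replacing the components outside $J$ by zero. For a Borel set $G$ put
$$T^Gg=1_G\,p\cdot g,\qquad (A_I^Gg)_i=P_i(p_i\,T^Gg)\quad(i\in I).$$
The operator $A_I^G$ acts on $\mathcal H_I$ and satisfies $0\le A_I^G\le1$. It commutes with multiplication by bounded $I$-measurable functions, and
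$$P_I(f\cdot A_I^Gg)=P_I(T^Gf\;T^Gg)\qquad(f,g\in\mathcal H_I).\tag{6}$$
Given $G$ and $\beta\in(0,1)$, let $\Pi_I$ be its spectral projection for $[0,\beta)$.

For a finite family $\mathbf f=(f^1,\dots,f^R)$ of scalar or vector functions, set
$$\|\mathbf f\|^2=\sum_j\|f^j\|^2,\qquad[\mathbf f]_I^2=\sup_{|q|\le1}\ \sum_j\|P_I(q\cdot f^j)\|^2 .$$
The measurable function $q$ is the same for all $j$. The seminorm $[\mathbf f]_I$ is at most $\|\mathbf f\|$. Operators act on families termwise.

**Lemma 3.** *There is $C(\beta)\ge1$, independent of $G$ and $R$, such that for every $K$ and every finite family $\mathbf g$ in $\mathcal H_K$,*
$$\|\mathbf g\|^2\le C(\beta)\Big(\|T^G\mathbf g\|^2+\sum_{J\subsetneq K}\|\Pi_J\mathbf g_J\|^2+[\mathbf g]_K^2\Big).\tag{7}$$

*Proof.* We first show that every $I$-measurable family $\mathbf f$ satisfies
$$[\mathbf f]_J\le\varepsilon\|\mathbf f\|+c(\varepsilon)[\mathbf f]_{I\cup J}\qquad(\varepsilon>0).\tag{8}$$
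It suffices to treat scalar functions. For $|q|\le1$ put $H=P_IqP_JqP_I\ge0$, so that $\|P_J(q\mathbf f)\|^2=\langle H\mathbf f,\mathbf f\rangle$. The kernel of $H^N$ has a density $e$ with respect to $P_{I\cup J}$, and $|e|\le k_{IJ}$. Let $e_M$ be its truncation at $\pm M$, and $H_M$ the corresponding operator. Schur's test gives $\|H^N-H_M\|\le\omega(M)$.

Choose a Borel map $\chi(t,x)$, depending on $x$ only through $\tau_{I\cup J}(x)$, which sends Lebesgue measure in $t\in[0,1]$ to $P_{I\cup J}(x,\cdot)$. With $q_t(x')=e_M(\chi(t,x'),x')$ we have $(H_Mf)(\chi(t,x))=P_{I\cup J}(q_tf)(x)$. Hence
$$\|H_M\mathbf f\|^2=\int_0^1\|P_{I\cup J}(q_t\mathbf f)\|^2dt\le M^2[\mathbf f]_{I\cup J}^2 .$$
By (2), $[\mathbf f]_J^{2N}\le\big(\omega(M)\|\mathbf f\|+M[\mathbf f]_{I\cup J}\big)\|\mathbf f\|^{2N-1}$. Young's inequality now gives (8).

Let $\Delta^2$ denote the bracket in (7). We prove by downward induction on $J\subset K$ that
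$$[\mathbf g]_J\le\varepsilon\|\mathbf g\|+c(\varepsilon,\beta)\Delta\qquad(\varepsilon>0).\tag{9}$$
This is clear for $J=K$. Let $J\subsetneq K$ and $A=A_J^G$. Take a polynomial $Q$ within $\varepsilon$ of $t\mapsto1/\max(t,\beta)$ on $[0,1]$. Then
$$\|\mathbf g_J-AQ(A)\mathbf g_J\|\le\|\Pi_J\mathbf g_J\|+\varepsilon\|\mathbf g\|.$$
For $|q|\le1$ put $\tilde q=(P_iq_i)_{i\in J}$ and $q'=T^GQ(A)\tilde q$. By (6),
$$P_J\big(q\cdot AQ(A)\mathbf g_J\big)=P_J(q'\,T^G\mathbf g_J).$$
The norm $\|q'\|_\infty$ is bounded in terms of $Q$ and $m$ only. Moreover, $T^G\mathbf g_J=T^G\mathbf g-\sum_{i\in K\setminus J}1_Gp_i\cdot\mathbf g_i$. Consequently
$$[\mathbf g]_J\le\varepsilon\|\mathbf g\|+c(\varepsilon,\beta)\Big(\Delta+\sum_{i\in K\setminus J}[\mathbf g_i]_J\Big).$$
Apply (8) with $I=\{i\}$, and then (9) for $J\cup\{i\}$, each time with a sufficiently small new $\varepsilon$. This proves (9) for $J$.

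Finally, $\|\mathbf g_i\|^2\le r[\mathbf g]_i^2$. So (9) for singletons gives (7). ■

The next lemma is the main step. It produces a spectral gap of arbitrarily large relative width by removing a set of small measure.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ and every function $F:(0,1)\to(0,1)$, there are $\beta\in(0,1)$ and a set $G$ with $\mu(G)>1-\varepsilon$ such that no $A_I^G$ has spectrum in the open interval $(F(\beta),\beta)$.*

*Proof. Step 1: removal of a closed set.* Let $Z$ be $\zeta$-closed and $G'=G\setminus Z$. Let $g$ lie in the spectral subspace of $A_K^{G'}$ for an interval $(\alpha',\beta')$ with $\alpha'>0$.

Since $g$ is orthogonal to the kernel of this operator, $g_i$ vanishes on $\{P_i1_Z=1\}$. Hence $\int_Z|g|^2d\mu\le\zeta\|g\|^2$, and
$$\|T^Gg\|^2\le(\beta'+\zeta)\|g\|^2.\tag{10}$$
Spectral inequalities can be localized to $K$-measurable sets. Write $g=A_K^{G'}\tilde g$ with $\tilde g$ in the same spectral subspace. By (6) and the conditional Cauchy–Schwarz inequality, for all $f\in\mathcal H_K$,
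$$P_K|T^{G'}g|^2\le\beta'P_K|g|^2,\qquad|P_K(g\cdot f)|^2\le\frac1{\alpha'}\,P_K|g|^2\;P_K|T^{G'}f|^2.\tag{11}$$
Suppose that $J\subset K$ and that $A_J^G$ has no spectrum in $(\alpha,\beta)$. Then $f=\Pi_Jg_J$ satisfies $\|T^{G'}f\|^2\le\alpha\|f\|^2$ and $\|f\|^2=\langle g,f\rangle$. So (11) gives
$$\|\Pi_Jg_J\|^2\le(\alpha/\alpha')\|g\|^2.\tag{12}$$
In particular, gaps are stable:

(∗) If $\zeta\le\beta/4$ and $A_J^G$ has no spectrum in $(\alpha,\beta)$, then $A_J^{G'}$ has none in $(8\alpha,\beta/2)$.

Indeed, (10) and (12) with $K=J$ and $(\alpha',\beta')=(8\alpha,\beta/2)$ give $\frac78\beta\|g\|^2\le\|T^Gg\|^2\le\frac34\beta\|g\|^2$, so $g=0$.

*Step 2: the constants.* We prove the lemma for the first $a$ index sets by induction on $a$, for all $\varepsilon$ and $F$ at once. There is nothing to prove for $a=0$. Let $K=I_{a+1}$. We may assume $F(t)<t$.

For each $\beta\in(0,1)$ define
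$$C=C(\beta),\qquad\eta=\min\Big(\frac\beta8,\frac1{8C}\Big),\qquad\eta'=\min\Big(\eta,\frac{\varepsilon}{16CC_\eta}\Big),\qquad R=\Big\lceil\frac{16CC_{\eta'}}\varepsilon\Big\rceil .$$
Define intervals $(\alpha_j,\beta_j)$, $1\le j\le R$, and a number $\alpha$ by
$$\beta_R=\eta,\qquad\alpha_j=F(\beta_j),\qquad\beta_{j-1}=\alpha_j/R^2,\qquad\alpha=2^{-m}\eta\alpha_1 .$$
Apply the induction hypothesis to $\varepsilon/2$ and the function $\beta\mapsto\alpha$. It gives $\beta$ and $G$, with $\mu(G)>1-\varepsilon/2$, such that $A_J^G$ has no spectrum in $(\alpha,\beta)$ for $J=I_1,\dots,I_a$. This list contains all $J\subsetneq K$.

*Step 3: clearing each interval.* Put $Y_0=\emptyset$. For $j=1,\dots,R$ in turn we carry out the following construction, starting from $O^0=\emptyset$. Given the $K$-measurable set $O^\nu$, let
$$Z^\nu=\operatorname{cl}_\eta Y_{j-1}\cup\operatorname{cl}_{\eta'}O^\nu,$$
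which is $2\eta$-closed. Let $\mathcal E^\nu$ be the spectral subspace of $A_K^{G\setminus Z^\nu}$ for $(\alpha_j,\beta_j)$.

This subspace is closed and invariant under bounded $K$-measurable multipliers. Normalize the members of a dense sequence on each fibre, and patch them together on disjoint $K$-measurable sets. This gives a $K$-measurable set $D^\nu$ and $e^\nu\in\mathcal E^\nu$ such that $P_K|e^\nu|^2=1_{D^\nu}$ and all elements of $\mathcal E^\nu$ vanish off $D^\nu$. Put $O^{\nu+1}=O^\nu\cup D^\nu$.

The operator is zero on functions supported in $\{P_K1_{Z^\nu}=1\}$. Therefore $D^\nu$ misses $O^\nu$, and $P_K1_{\operatorname{cl}_{\eta'}O^\nu}\le\eta'$ on $D^\nu$. We finish stage $j$ by setting
$$O_j=\bigcup_\nu D^\nu,\quad Z_j=\bigcup_\nu Z^\nu,\quad g^j=\sum_\nu e^\nu,\quad Y_j=Y_{j-1}\cup\bigcup_\nu\big(D^\nu\cap\operatorname{cl}_{\eta'}O^\nu\big).$$
Then $P_K|g^j|^2=1_{O_j}$, the set $Z_j$ is $2\eta$-closed, and
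$$\mu(Y_j)\le\eta'\sum_{i\le j}\mu(O_i),\qquad\mu(Z_j)\le C_\eta\mu(Y_{j-1})+C_{\eta'}\mu(O_j).\tag{13}$$

The operator $A=A_K^{G\setminus Z_j}$ has no spectrum in $(\alpha_j,\beta_j)$. To see this, let $\varphi\ge0$ be continuous and positive exactly on that interval. The operators $\varphi(A_K^{G\setminus Z^\nu})$ converge strongly to $\varphi(A)$, and their ranges consist of functions supported in $O_j$. Since $O_j\subset Z_j$, the operator $A$ annihilates such functions. Hence $A\varphi(A)=0$, as required.

*Step 4: some $Z_j$ is small.* Take $e^\nu$ from stage $j$, and a vector $e'$ from a later stage $j'$, with its set $Z'$. Then
$$Z'\supset\operatorname{cl}_\eta Y_{j-1}\cup Y_j\supset Z^\nu\cap D^\nu,$$
so $|T^{G\setminus Z'}e^\nu|\le|T^{G\setminus Z^\nu}e^\nu|$. By (11), $|P_K(e'\cdot e^\nu)|^2\le\beta_j/\alpha_{j'}\le R^{-2}$.

Thus the matrix $\big(P_K(g^j\cdot g^{j'})\big)_{j,j'}$ has diagonal entries at most $1$ and other entries at most $1/R$ in modulus. Its norm is at most $2$. It follows that $\mathbf g=(g^1,\dots,g^R)$ satisfies $[\mathbf g]_K^2\le2$.

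The operators $T^G$ and $\Pi_J$, $J\subset K$, preserve $K$-measurable supports. So (10) and (12) may be summed over the vectors $e^\nu$, which gives
$$\|T^G\mathbf g\|^2\le3\eta\|\mathbf g\|^2,\qquad\sum_{J\subsetneq K}\|\Pi_J\mathbf g_J\|^2\le\eta\|\mathbf g\|^2 .$$
Lemma 3 now yields $\|\mathbf g\|^2\le\frac12\|\mathbf g\|^2+2C$, that is, $\sum_j\mu(O_j)\le4C$.

Choose $j$ with $\mu(O_j)\le4C/R$. By (13), $\mu(Z_j)\le\varepsilon/2$. The pair $G\setminus Z_j$, $\beta_j$ has the required property for $K$ by Step 3. It has it for $I_1,\dots,I_a$ by (∗), because $2\eta\le\beta/4$ and $(\alpha_j,\beta_j)\subset(8\alpha,\beta/2)$. ■

*Proof of Theorem 3.* Suppose that no such $w$ exists. After shrinking $E$ and scaling, we have $|p|\le1$ on $E$. By the Hahn–Banach theorem, the sums $\sum p_i\cdot g_i$, with $g_i$ bounded and $i$-measurable, are dense in $L^1(E)$.

Take a countable family of bounded functions which is dense in $L^2(E)$. By Egorov's theorem, all its members are uniform limits of such sums on one subset of positive measure. Apply Lemma 1 inside this subset and replace $X$ by $E'$. We may then assume that (1) holds and that $\{p\cdot g:g\in\mathcal H_K\}$ is dense in $L^2(\mu)$, where $K=\{1,\dots,m\}$.

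For a finite partition $\mathcal P$ of $X$, consider all functions $f$ with values $\pm1$ which are constant on its cells. Whatever $G$ is, the average of $\sum_i\|P_i(1_Gp_if)\|^2$ over these $f$ is at most
$$\sum_i\int\sum_{c\in\mathcal P}(P_i1_c)^2\,d\mu .$$
By (A1), this tends to zero along a refining sequence of partitions which separates points. So for each $\beta$ there is a finite set $\mathcal T_\beta$ of functions with values $\pm1$ such that, for every $G$, some $f\in\mathcal T_\beta$ satisfies
$$\sum_i\|P_i(1_Gp_if)\|^2\le\beta/100.\tag{14}$$

For $f\in\mathcal T_\beta$ choose $g_f\in\mathcal H_K$ with $\|p\cdot g_f-f\|\le1/10$. Choose $F(\beta)\in(0,\beta)$ with $F(\beta)\|g_f\|^2\le1/100$ for all these $f$. Take $G$ and $\beta$ from Lemma 4 with $\varepsilon=1/2$, and take $f$ as in (14).

Write $g_f=g'+g''$ according to the parts $[0,F(\beta)]$ and $[\beta,1]$ of the spectrum of $A_K^G$. Then $\|T^Gg'\|\le1/10$. Hence $\|T^Gg''-1_Gf\|\le1/5$ and $\sqrt\beta\,\|g''\|\le6/5$. By (14),
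$$\tfrac12<\mu(G)\le|\langle1_Gf,T^Gg''\rangle|+\tfrac15\le\tfrac{\sqrt\beta}{10}\|g''\|+\tfrac15\le\tfrac8{25},$$
a contradiction. ■

### 2.2. Families of Curves

Let $\xi_1,\dots,\xi_m$ be nonvanishing smooth vector fields near $x_0\in\mathbb R^n$. Let $\mathcal D_I(x)$ be the span at $x$ of the $\xi_i$, $i\in I$, and their iterated brackets. The passage from brackets to Jacobians in the next proof is known (see [11, Sec. 8]); we include the argument.

**Lemma 5.** *Suppose every $\mathcal D_I$ has constant dimension near $x_0$. On a small ball $B$ about $x_0$, with normalized Lebesgue measure, there are maps $\tau_I$ as in Sec. 2.1 satisfying* (A1) *and* (A2)*. Every smooth function on the domain of the fields which is annihilated by $\xi_i$ is $i$-measurable on $B$.*

*Proof.* By Frobenius' theorem, choose coordinate boxes $W_I$ about $x_0$ in which $\mathcal D_I$ is spanned by some of the coordinate fields. Let $\tau_I$ consist of the remaining coordinates. Arrange that $W_I\subset W_J$ for $I\subset J$, and take $B\subset\bigcap W_I$. Everything except (A2) is then clear.

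Fix $I,J$ and put $K=I\cup J$, $d=\dim\mathcal D_K$. Let $Y_1,Y_2,\dots$ run periodically through the coordinate fields spanning $\mathcal D_I$, followed by those spanning $\mathcal D_J$. These fields are tangent to the fibres of $\tau_K$, and together with their nested brackets they span $\mathcal D_K(x_0)$. Set
$$\Psi_k(t,x)=\exp(t_kY_k)\circ\dots\circ\exp(t_1Y_1)(x).$$
Let $k$ be $N$ times the period. Then $(P_IP_J)^N(x,\cdot)$ is absolutely continuous with respect to the image of Lebesgue measure on $(-\rho,\rho)^k$ under $\Psi_k(\cdot,x)$. Here $\rho$ tends to zero with the radius of $B$.

Work in coordinates on the fibre of $\tau_K$ through $x_0$. Up to a common invertible matrix factor, the columns $\partial_{t_j}\Psi_k(t,x_0)$ have Taylor series
$$v_j=(\Theta_{j-1}Y_j)(x_0),\qquad\Theta_j=e^{t_1\operatorname{ad}Y_1}\cdots e^{t_j\operatorname{ad}Y_j}.$$
Over the field of fractions of formal power series, the span of all $v_j$ equals that of $v_1,\dots,v_k$ for some multiple $k$ of the period.

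Suppose its dimension is less than $d$. Then a nonzero covector $\lambda$ with entries in $\mathbb R[[t_1,\dots,t_k]]$ annihilates every $v_j$. Extract the coefficients of square-free monomials in $t_{k+1},t_{k+2},\dots$. This shows that $\lambda$ annihilates $(\Theta_kY)(x_0)$ for each of our fields and each nested bracket $Y$. Some $d$ of these vectors have a determinant with nonzero constant term. So $\lambda=0$, a contradiction.

Hence some $d\times d$ minor of $\partial_t\Psi_k$ has a $t$-derivative, of some order, which is nonzero at $(0,x_0)$ and therefore nearby. At almost every zero of a smooth function all its derivatives vanish. So for small $B$ and each $x\in B$, this minor is nonzero for almost all $t\in(-\rho,\rho)^k$. The image measure is thus absolutely continuous on the fibre of $\tau_K$. Since $P_K(x,\cdot)$ has a positive density on the part of that fibre in $B$, (A2) follows. ■

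### 2.3. Proof of Theorem 2

Let $\hat S$ be the common zero set of all analytic functions on $\Lambda$ that vanish on $S$. The ring of germs of analytic functions along a compact cube is Noetherian [13]. So $\hat S$ meets each compact cube in $\Lambda$ in a compact semianalytic set. Such a set is a finite union of connected analytic submanifolds [7, Sec. 2]. Hence there are connected analytic submanifolds $\Gamma_1,\dots,\Gamma_m$ with
$$S\subset\Gamma_1\cup\dots\cup\Gamma_m\subset\hat S.$$
Put $\mathcal N_i(x)=\bigcap_{s\in\Gamma_i}\ker d\pi_s(x)$. Choose a minor of largest size, not identically zero in $x$, among those formed from rows of the matrices $d\pi_s(x)$, $s\in\Gamma_i$. Off its zero set, which is closed and null, $\mathcal N_i$ is an analytic subbundle of constant dimension $n_i$. There are two cases.

*Case 1: $n_i\ge1$ for all $i$.* Then (a) holds. Near almost every point there are nonvanishing analytic fields $\xi_i$ in $\mathcal N_i$. By analyticity, the dimensions of the $\mathcal D_I$ are locally constant off a closed null set. So countably many balls as in Lemma 5 cover almost all of $\Omega$. On each of them, $\pi_s$ is $i$-measurable for $s\in\Gamma_i$.

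Let $\delta\in\mathcal R$ not be an ordinary control. There are a Borel set $W\subset U$ and a set $E$ of positive volume, inside one of these balls, on which $0<\delta(x)(W)<1$ and $d\mu/dx>0$. The signed measures
$$\sigma(x)=\big(1_W-\delta(x)(W)\big)\,\delta(x)$$
have mass zero, satisfy $|\sigma(x)|\le\delta(x)$, and are nonzero on $E$. Apply Theorem 3 with every $p_i$ equal to $h(\cdot,\sigma)\,d\mu/dx$. It gives $w$, vanishing off $E$, such that
$$|w|\le1,\qquad w\sigma\ne0,\qquad\delta\pm w\sigma\in\mathcal R,\qquad L(\delta\pm w\sigma)=L\delta.\tag{15}$$
This proves (b). The Krein–Milman theorem gives (c). To obtain (d), take $\mu=1_E\,dx$, $U=\{0,1\}$, $h(x,v)=v$, and let $\delta(x)$ be uniform on $U$.

*Case 2: $n_i=0$ for some $i$.* Fix a point $x_0$ with $\mathcal N_i(x_0)=\{0\}$; almost every point qualifies. Suppose that vectors $v_1,\dots,v_k$ as in (a) exist at $x_0$. The analytic function $s\mapsto\prod_j|d\pi_s(x_0)v_j|^2$ vanishes on $S$, hence on $\Gamma_i$. Since $\Gamma_i$ is connected, one factor vanishes identically on it. This contradicts $\mathcal N_i(x_0)=\{0\}$, so (a) fails.

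Take analytic coordinates on a neighbourhood $\Gamma$ of a point $s_0$ in $\Gamma_i$. A vector annihilated by all $d_x\partial_s^\gamma\pi(s_0,x_0)$ belongs to $\mathcal N_i(x_0)$. Hence, for some $k$, the map
$$x\longmapsto\big(\partial_s^\gamma\pi(s_0,x)\big)_{|\gamma|\le k}\tag{16}$$
is an immersion at $x_0$. It is therefore injective on a closed ball $B\subset\Omega$ about $x_0$.

Let $V$ be the span of the functions $g\circ\pi_s$ on $B$, with $s\in S$ and $g$ a polynomial. Let $\overline V$ be its closure for convergence in measure. Call a smooth family of maps $(\psi_s)_{s\in\Gamma}$ *admissible* if $g\circ\psi_s\in\overline V$ for all $s\in\Gamma$ and all polynomials $g$. The same then holds for all Borel $g$, by approximation in measure.

The family $(\pi_s)_{s\in\Gamma}$ is admissible. Indeed, let $w\in L^2(B)$ be orthogonal to $V$. The analytic function $s\mapsto\int_Bw\;g\circ\pi_s\,dx$ vanishes on $S$, hence on $\Gamma$. So $g\circ\pi_s$ lies in the $L^2$ closure of $V$ for $s\in\Gamma$.

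We claim that if $\psi$ is admissible, so is $(\psi,\dot\psi)$, where the dot denotes one partial derivative in $s$. The reason is that derivatives of different orders can be prescribed independently off a small set, as in Lusin type theorems [1].

Fix $s$, a polynomial $\varphi$, and a multi-index $\gamma$ of length $e\ge1$. For smooth $g$, the $e$-th derivative of $g\circ\psi_s$ in the chosen direction is a uniform limit of finite differences, so it belongs to $\overline V$. It has the form
$$D^eg(\psi_s)[\dot\psi_s,\dots,\dot\psi_s]+\sum_{1\le|\gamma'|<e}a_{\gamma'}\,(\partial^{\gamma'}g)\circ\psi_s,\tag{17}$$
with bounded coefficients $a_{\gamma'}$ independent of $g$.

Cover $\psi_s(B)$ by a grid of cubes of side $\rho$ whose boundaries are null for $(\psi_s)_\#(1_B\,dx)$. On the cube with centre $c$, let $g(z)=\varphi(c)(z-c)^\gamma$, multiplied by a smooth cutoff supported inside the cube. Choose the cutoffs to be locally equal to one outside a set of total image measure less than $\rho$. Outside that set, the derivatives of $g$ of order less than $e$ are $O(\rho)$. So, as $\rho\to0$, expression (17) tends in measure to $e!\,\varphi(\psi_s)\dot\psi_s^{\,\gamma}$. This proves the claim.

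By repeating it, we find that $\overline V$ contains every Borel function of the map (16), hence every Borel function on $B$. Apply Egorov's theorem to a countable dense subset of $C(B)$. We obtain a compact $E\subset B$ with $|B\setminus E|<\varepsilon$ such that $V$ is uniformly dense in $C(E)$. A signed measure on $E$ whose images all vanish annihilates $V$, and so it is zero. This is the last assertion of the theorem.

For such a set $E$ of positive volume, (d) would force $1_A=\frac121_E$. Thus (d) fails. The implications (b) ⇒ (c) ⇒ (d) did not use Case 1, so (b) and (c) fail too. ■

### 2.4. Smooth Maps

The next result shows that (a) does not imply (d) for $C^\infty$ maps. It is a smooth relative of Losert's extreme doubly stochastic measures [17]. The proof uses rapidly converging periodic approximations, in the manner of Anosov and Katok.

**Theorem 4.** *Let $n\ge2$. There are $\theta\in C_c^\infty((0,1)^n)$, arbitrarily small in $C^\infty$, and a compact set $E\subset(0,1)^n$ of positive volume, such that every $w\in L^1(E)$ is determined by its marginals under $x_n$ and $x_n+\theta(x)$.*

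*Proof.* List the dyadic subcubes of $(0,1)^n$ as $Q_1,Q_2,\dots$, each infinitely often. Choose $\theta_k\in C_c^\infty((0,1)^n)$ with $0\le\theta_k\le1$ and $\theta_k=1_{Q_k}$ off a set of volume less than $8^{-k}$. Let $\varepsilon_0=1$. Choose powers of two $\varepsilon_k\le8^{-k-1}\varepsilon_{k-1}$ so small that $\theta=\sum_{k\ge1}\varepsilon_k\theta_k$ converges in $C^\infty$ and is as small as we wish.

Consider the points at which, for all $k\ge1$, we have $\theta_k=1_{Q_k}$ and the remainder of $x_n$ modulo $\varepsilon_{k-1}$ is less than $\varepsilon_{k-1}-2\varepsilon_k$. They form a set of volume at least $1-\frac17-\frac1{28}$. Fix in advance a compact cube in $(0,1)^n$ of volume $1/2$, and a test function equal to one on it. Let $E$ be a compact set of positive volume consisting of such points of this cube. Multiplying $\theta$ by the test function makes its support compact and does not change it on $E$.

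Let $g_k$ have period $\varepsilon_{k-1}$, with $g_k(z)=z/\varepsilon_k$ on $[0,\varepsilon_{k-1})$. On $E$, the first $k-1$ terms of $\theta$ add up to a multiple of $\varepsilon_{k-1}$. The remaining terms add up to at most $2\varepsilon_k$. Therefore
$$\big|g_k(x_n+\theta(x))-g_k(x_n)-1_{Q_k}(x)\big|\le2\varepsilon_{k+1}/\varepsilon_k\longrightarrow0\qquad(x\in E).$$
If both marginals of $w$ vanish, then $w$ has integral zero over every dyadic cube, so $w=0$. ■

*Remark 2.* For $n=3$, the same set $E$ serves for the submersions $(x_2,x_3)$ and $(x_1,x_3+\theta)$. So (d) can fail for two smooth families of curves which are nowhere tangent to each other.

## 3. Extremum Principles

We return to the analytic family and the data of Theorem 2. Call $\Psi:\mathcal R\to L^1(\mu)$ a *fibrewise concave constraint* if, for some $s\in S$ and every $\delta$, there is a scalar integrand $h_\delta$ with
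$$\Psi(\delta')\le\Psi(\delta)+\mathbb E_\mu\big[h_\delta(\cdot,\delta')-h_\delta(\cdot,\delta)\,\big|\,\pi_s\big]\qquad\text{for all }\delta'\in\mathcal R.$$
This is the subdifferentiability hypothesis of [4, Theorem 2], imposed on each fibre. It allows a continuum of reverse convex constraints.

**Theorem 5.** *Assume* (a)*. Let $\Phi_1,\dots,\Phi_N:\mathcal R\to(-\infty,\infty]$ be concave, let $\Psi_1,\dots,\Psi_{N'}$ be fibrewise concave constraints, and let $\mathcal C\subset L(\mathcal R)$ be arbitrary. Then every extreme point of*
$$\mathcal G=\{\delta\in\mathcal R\mid L\delta\in\mathcal C,\ \ \Phi_j(\delta)\le0\ \ (j\le N),\ \ \Psi_j(\delta)\le0\text{ a.e.}\ \ (j\le N')\}$$
*is an ordinary control.*

*Proof.* Let $\delta\in\mathcal G$ not be ordinary. Append to $h$ the integrands $h_\delta$ of the $\Psi_j$. Split the set $E$ of Case 1 into $N+1$ parts of positive volume. This gives $w_0,\dots,w_N$ with disjoint supports, each satisfying (15).

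For $c\in[-1,1]^{N+1}$, put $\delta_c=\delta+\sum_\nu c_\nu w_\nu\sigma\in\mathcal R$. Then $L\delta_c=L\delta$ and $\Psi_j(\delta_c)\le\Psi_j(\delta)$. The concave functions $c\mapsto\Phi_j(\delta_c)$ are finite, because $\Phi_j(\delta_c)+\Phi_j(\delta_{-c})\le2\Phi_j(\delta)$. So each has a supergradient at $0$.

Choose $c\ne0$ in the cube, orthogonal to these $N$ supergradients. Then $\delta_c$ and $\delta_{-c}$ are distinct points of $\mathcal G$ with midpoint $\delta$. ■

Let $\phi_0,\dots,\phi_N:\mathcal R\to(-\infty,\infty]$ be l.s.c. and concave. Let $g_j:L(\mathcal R)\to(-\infty,\infty]$ be any functions for which $g_j\circ L$ is l.s.c. Consider the problem
$$(P1):\quad\text{minimize }\ \phi_0(\delta)+g_0(L\delta)$$
over all $\delta\in\mathcal R$ satisfying
$$\phi_j(\delta)+g_j(L\delta)\le0,\qquad j=1,\dots,N.$$
This is problem $(P1)$ of [4] on $\mathcal R$, with a function-valued operator in place of the $\mathbb R^q$-valued ones.

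**Theorem 6.** *Assume* (a)*. For every $\delta\in\mathcal R$ there is an ordinary control $u$ with $Lu=L\delta$ and $\phi_j(u)\le\phi_j(\delta)$ for $j=0,\dots,N$. If $(P1)$ has an admissible point, then it has an optimal solution which is an ordinary control.*

*Proof.* The set of all $\delta'$ with $L\delta'=L\delta$ and $\phi_j(\delta')\le\phi_j(\delta)$, $j=0,\dots,N$, is nonempty and compact. Its closed convex hull has an extreme point, which belongs to the set by Milman's theorem. Apply Theorem 5 with $\Phi_j=\phi_j-\phi_j(\delta)$, omitting those $j$ for which $\phi_j(\delta)=\infty$. It shows that this extreme point is an ordinary control.

By compactness and lower semicontinuity, $(P1)$ has a minimizer $\delta$. The corresponding $u$ is admissible and optimal. ■

*Remark 3.* The validity of this extremum principle for all data is equivalent to (a). Indeed, take $N=0$ and $\phi_0=0$, and let $g_0$ equal $0$ at a given value $L\delta$ and $1$ elsewhere. An optimal ordinary control then satisfies $Lu=L\delta$, which is condition (c).

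## 4. Application: Existence for Nonconvex Control of Transport Equations

### 4.1. Statement of the Problem and Assumptions

Let $\Omega\subset(0,1)\times\mathbb R^d$ be bounded, open and connected, and let $U$ be a compact metric space. One measurable control $u:\Omega\to U$ acts on the equations
$$\partial_ty_i+\operatorname{div}_z(v_iy_i)=c_iy_i+1_\Omega\,b_i(t,z,u(t,z)),\qquad y_i(0)=y_i^0\in L^2(\mathbb R^d),\tag{18}$$
for $i=1,\dots,m$. They are solved along characteristics. Put
$$J_j(u)=\int_\Omega f_j(t,z,u(t,z))\,dt\,dz+\bar c_j(y)+e_j(y(1)),\qquad j=0,\dots,N.$$
Problem $(P)$ is to minimize $J_0$ subject to $J_j\le0$ for $j=1,\dots,N$. The functions $f_j$, $\bar c_j$ and $e_j$ take values in $(-\infty,\infty]$, and we assume the following.

(H1) The fields $v_i$ are real-analytic on $\mathbb R^{1+d}$, and bounded together with their first derivatives. The $c_i$ are bounded Borel functions. The $b_i$ are bounded, measurable in $(t,z)$ and continuous in the control.

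(H2) Each $f_j$ is Borel, l.s.c. in the control, and bounded below by an integrable function of $(t,z)$.

(H3) Each $\bar c_j$ is concave and weakly l.s.c. on $L^2((0,1)\times\mathbb R^d)^m$. Each $e_j$ is weakly l.s.c. on $L^2(\mathbb R^d)^m$.

No convexity in the control is assumed. The terminal terms cover the tracking cost $\|y(1)-\bar y\|^2$, pointwise bounds on $y(1)$, and the exact condition $y(1)=\bar y$.

### 4.2. The Relaxed Problem $(P_{\rm rel})$

Let $\mu$ be Lebesgue measure on $\Omega$. For $\delta\in\mathcal R$, replace $b_i$ and $f_j$ by their averages under $\delta$. This defines a state $y_\delta$ and a problem $(P_{\rm rel})$. The maps $\delta\mapsto y_\delta$ and $\delta\mapsto y_\delta(1)$ are affine and continuous into the weak $L^2$ topologies.

Let $\pi_i(t,z)$ be the position at time $1$ of the characteristic of $v_i$ through $(t,z)$. Let $a_i(t,z)$ be the exponential of the integral of $c_i$ along it from time $t$ to time $1$. Then
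$$y_{\delta,i}(1)\,dz=(\pi_i)_\#\big(a_i\,b_i(\cdot,\delta)\,\mu\big)+\text{a term independent of }\delta.\tag{19}$$

### 4.3. The Existence of Optimal Solutions for $(P)$

**Theorem 7.** *Assume* (H1)–(H3)*. Every terminal state of* (18) *reached by a relaxed control is reached exactly by an ordinary control. If $(P_{\rm rel})$ has an admissible control, then $(P)$ has an optimal solution, and the two problems have the same value.*

*Proof.* The maps $\pi_i$ are analytic, and $d\pi_i$ annihilates $(1,v_i)$. So (a) holds. Take $h=(a_ib_i)_{i\le m}$. By (19), $y_\delta(1)$ is a function of $L\delta$, and the first assertion follows from Theorem 2(c).

The integral of $f_j$ is affine in $\delta$, and it is l.s.c. by (H2) and the lower semicontinuity theorem for Young measures [6, 19]. Hence $\phi_j(\delta)=\int_\Omega f_j(\cdot,\delta)\,d\mu+\bar c_j(y_\delta)$ is concave and l.s.c. With $g_j(L\delta)=e_j(y_\delta(1))$, problem $(P_{\rm rel})$ has the form $(P1)$. Theorem 6 completes the proof. ■

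*Remark 4.* Theorem 7 is false for $C^\infty$ velocities, already for $d=1$ and $m=2$. Take $\Omega=(0,1)^2$, and take $\theta(t,z)$ and $E$ from Theorem 4 with $|\theta_z|\le1/2$. Put $v_1=0$ and $v_2=-\theta_t/(1+\theta_z)$, so that $\pi_1=z$ and $\pi_2=z+\theta$. Let $U=\{0,1\}$, $b_i=u$, $c_i=0$ and $y_i^0=0$.

Let $\bar y$ be the terminal state produced by the source $\frac121_E$. Let $\gamma\ge0$ be a bounded smooth function vanishing exactly on $E$, and consider
$$J_0(u)=\int_\Omega\gamma u\,dt\,dz+\|y(1)-\bar y\|^2 .$$
Choose $u=0$ off $E$. On $E$, choose its value by independent fair coin tosses, one for each square of a grid of side $\rho$. The expected cost is $O(\rho)$, so the infimum is $0$. A minimizer would vanish off $E$ and have the same two marginals as $\frac121_E$. By Theorem 4 it would equal $\frac121_E$, which is impossible.
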